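# Tracked Subscales: Width-Optimal Convergence for Zeroth-Order LoRA Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

ENGINE (Ouyang et al., 2026) trains LoRA factors from function values and corrects each update with full-space curvature. Its convergence theorem bounds the mean squared factor gradient by $O(d_c/\sqrt T)$ plus a smoothing error, where $d_c$ counts the trainable parameters. The theorem assumes that the factorized loss is smooth and that the correction target is aligned with its gradient. We show that the first assumption, imposed globally, forces the factorized loss to be constant, and that the corrected iteration can stall without the second. We remove both assumptions by filtering the perturbations and letting the base weight follow the rank-one subscale used by the correction. For every smooth loss that is bounded below, three function values per step give the rate $O(\sqrt{w/T}+w\|\phi_0\|^2/T)$. Here $w$ is the **largest layer width** and $\phi_0$ is the initialization. The constants depend on neither the ranks nor the number of layers. The leading query complexity is $O(w\epsilon^{-4})$ with exact values and $O(w\epsilon^{-8})$ with finite-variance minibatches. For sufficiently wide layers and balanced outputs, we prove matching lower bounds against all randomized algorithms.

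## 1 Introduction

Zeroth-order (ZO) fine-tuning avoids backpropagation [2], but its standard query bounds grow linearly with the number of trained parameters [3, 4]. LoRA [5] reduces that number to $d_c$. ENGINE [1] samples in the LoRA coordinates and adds a subgrid correction that carries curvature from the full space.

The stationarity theorem for these updates [1, Theorem C.9] needs a smooth factorized loss and an alignment condition. For uncorrected first-order LoRA, Wang, Liu and Lui [6] need only smoothness of the original loss. Simulating their methods by finite differences, however, costs about $d_c$ queries per step. This leaves a question: **do corrected updates converge when only the original loss is smooth, and must they pay for every trainable parameter?**

**Table 1.** Leading query counts for a factor gradient of norm at most $\epsilon$.

| Result | Smooth factorized loss | Alignment | Exact values | Minibatches |
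|---|---|---|---|---|
| [1], with $d_c$ directions per step | assumed | assumed | $d_c\epsilon^{-4}$ | – |
| [6], by finite differences | not needed | no correction | $d_c\epsilon^{-4}$ | $d_c\epsilon^{-8}$ |
| **Theorems 3.3 and 3.4** | **not needed** | **not needed** | $w\epsilon^{-4}$ | $w\epsilon^{-8}$ |

For $p$ square layers of rank $r$, the gain $d_c/w$ equals $2rp$. This paper makes three contributions.

- **Convergence without alignment.** A rank-one update of the base weight makes ENGINE's corrected direction part of a descent direction, for every mixing weight. The correction is estimated from the same queries as the gradient.
- **Width in place of parameter count.** A spectral filter on the perturbations removes $d_c$ from the bound at every horizon. We do not assume bounded factors or smooth minibatch losses.
- **Matching lower bounds.** A reduction from the unconstrained lower bounds of Xia and Yuan [7] shows that both query counts are optimal in the regimes of Theorem 3.5.

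## 2 Preliminaries & Problem Setup

### 2.1 Zeroth-Order Setting & Notation

Layer $j$ has weight $\bar W_j+B_jA_j$, with $B_j\in\mathbb R^{m_j\times r_j}$ and $A_j\in\mathbb R^{r_j\times n_j}$. Set
$$w=\max_j\max\{m_j,n_j\},\qquad d_c=\sum_j r_j(m_j+n_j).$$
We omit the layer index. Products act layer by layer, and Frobenius inner products are summed over layers. The letters $c,C$ denote positive universal constants.

Write $W=\bar W+BA$, $\phi=(B,A)$ and $G=\nabla f(W)$. For the current base $\bar W$, the coarse objective is $F(\phi)=f(\bar W+BA)$, so
$$\nabla F=(g_B,g_A)=(GA^\top,B^\top G).$$

A query returns one value $\ell(W,\xi)$, and a sampled minibatch $\xi$ can be reused. We assume the following.

**(H1)** The gradient of $f$ is $L$-Lipschitz. The gap $h=f-\inf f$ is at most $\Delta$ at the initial weight.

**(H2)** The noise $\chi_\xi=\ell(\cdot,\xi)-f$ is locally Lipschitz. At every $W$, $\mathbb E\chi_\xi(W)=0$ and $\mathbb E|\nabla\chi_\xi|(W)^2\le\sigma^2$.

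Here $|\nabla\chi|(W)=\limsup_{W'\to W}|\chi(W')-\chi(W)|/\|W'-W\|$. For differentiable losses, (H2) is the usual bound on gradient variance. By $\sigma=0$ we mean exact values, $\ell=f$.

### 2.2 The Subgrid Correction

Up to a common scalar, ENGINE's three preconditioners multiply on the right by
$$S_x=I-\frac{v_xv_x^\top}{\rho+\|v_x\|^2},\qquad x\in\{B,A,f\}.$$
We allow arbitrary symmetric matrices $0\preceq S_x\preceq I$. These and the mixing weight $\lambda\in[0,1]$ may depend on the history in any way.

The coarse direction is $g_c=(g_BS_B,\,g_AS_A)$, and the fine target is $g_\star=(GS_fA^\top,\,g_AS_f)$. ENGINE's corrected direction is $d=g_c+\lambda(g_\star-g_c)$. Define
$$P_B=(1-\lambda)S_B+\lambda I,\qquad P_A=(1-\lambda)S_A+\lambda S_f,$$
$$Q=A(I-S_f),\qquad g_Q=GQ^\top.$$
Then
$$d=(g_BP_B-\lambda g_Q,\ g_AP_A),\qquad g_\star=(g_B-g_Q,\ g_AS_f).\tag{1}$$
The alignment assumption of [1] is that, along the run,
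$$\langle\nabla F,g_\star\rangle\ge\kappa_\star\|\nabla F\|^2,\qquad \|g_\star\|\le M_\star\|\nabla F\|,\qquad\kappa_\star>0.\tag{2}$$

## 3 Method

Section 3.1 identifies the two obstacles. Sections 3.2 and 3.3 modify the update to overcome them, and Section 3.4 states the guarantees.

### 3.1 Why Must the Assumptions Change?

**Proposition 3.1 (two obstacles).**

(a) If $F$ is bounded below and $\nabla F$ is globally Lipschitz, then $F$ is constant.

(b) For every $\lambda\in(0,1]$, there are a strongly convex quadratic $f$, preconditioners of ENGINE's form, and a state with $d=0$ and $\nabla F\ne0$.

Proof in Appendix B.1.

By (a), smoothness of $F$ is useful only as a local condition, whose constant depends on the trajectory. By (b), the fixed-base iteration can stall even with exact directions.

### 3.2 Tracking the Subscale

The only term of (1) that can oppose descent is $-\lambda g_Q$. But $g_Q$ is itself the gradient of $f$ with respect to base perturbations $Z_QQ$. We therefore let these perturbations take part in the update. For ENGINE's preconditioners, they have rank at most one per layer.

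For a triple $z=(Z_B,Z_A,Z_Q)$, *moving by $z$* means
$$(\bar W,B,A)\longmapsto(\bar W+Z_QQ,\ B+Z_B,\ A+Z_A).$$
The resulting weight is
$$W[z]=W+Jz+Z_BZ_A,\qquad Jz=Z_BA+BZ_A+Z_QQ.\tag{3}$$
Put $g=J^*G=(g_B,g_A,g_Q)$ and
$$Mz=(Z_BP_B-\lambda Z_Q,\ Z_AP_A,\ \iota Z_Q),\qquad\iota\in\{0,1\}.$$
The first two components of $Mg$ are exactly ENGINE's direction $d$. We analyze two modes, each with a constant $\kappa\in(0,1]$.

- **Tracked mode ($\iota=1$).** Assume $P_B,P_A\succeq\kappa I$ and set $\gamma=\kappa/2$. This holds, for example, when all $S_x\succeq\kappa I$. No alignment is assumed.
- **Fixed-base mode ($\iota=0$).** As in [1], assume $S_B,S_A\succeq\kappa I$ and (2). Set $\gamma=\min\{\kappa,\kappa_\star\}/(1+(1+M_\star)^2)$.

If $S_f=I$, then $Q=0$ and the base stays fixed in both modes.

**Lemma 3.2 (descent direction).** In both modes, $\|M\|_{\rm op}\le2$ and
$$\langle g,Mg\rangle\ge\gamma\|g\|^2,\qquad \|\nabla F\|^2+\|g_\star\|^2\le3\|g\|^2.$$
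Proof in Appendix B.2.

### 3.3 Filtered Sampling

Isotropic perturbations enlarge the factors in all $d_c$ directions, including those that barely affect the weight. We discard such directions.

Given a loss level $D>0$ and a scale $R>0$, define
$$\Lambda=R+\|\phi\|^2,\qquad \mu=\frac{D}{LR},\qquad\beta=\frac D{\sqrt R}.$$
Let $\pi(X)$ be the spectral projector of a symmetric matrix $X$ onto its eigenvalues that are at least $\mu$. The filter is the orthogonal projector
$$\Pi z=\big(Z_B\,\pi(AA^\top),\ \pi(B^\top B)\,Z_A,\ Z_Q\,\pi(QQ^\top)\big).$$
Computing it requires only $r_j\times r_j$ eigendecompositions.

**Algorithm 1.** Given $\alpha,D,R$, repeat for $t=0,\dots,T-1$.

1. Choose the preconditioners and $\lambda$. Set $\eta=\alpha/\Lambda$ and choose a radius
$$0<\omega\le\min\Big\{\frac{\beta}{wL\Lambda},\ \sqrt{\frac{D}{wL\Lambda}}\Big\}.\tag{4}$$
2. Draw $z\sim\mathcal N(0,\Pi)$ and an independent minibatch $\xi$. Compute
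$$s=\frac{\ell(W[\omega z],\xi)-\ell(W[-\omega z],\xi)}{2\omega}.$$
3. Move by $-\eta sMz$. With exact values, undo the move if it increases $f$.
4. Optionally, pass to any state that increases neither $f(W)$ nor $\|\phi\|$.

Step 4 admits the merges and fine phases of a V-cycle whenever they satisfy its two conditions. It also admits *rebalancing*, which replaces the factors by $U\Sigma^{1/2}$ and $\Sigma^{1/2}V^\top$ for an SVD $BA=U\Sigma V^\top$. This minimizes $\|\phi\|$ at fixed $BA$ and gives *balanced* factors, meaning $B^\top B=AA^\top$.

### 3.4 Convergence and Complexity Analysis

The following results assume (H1), (H2) and either mode. The universal constant $c_*$ is fixed in Lemma C.3. We write $F_t$ for the coarse objective with the base of step $t$.

**Theorem 3.3 (exact values).** Let $\sigma=0$ and $T\ge1$. Choose
$$D=\Delta,\qquad R=\sqrt{\frac{\Delta T}{wL}},\qquad\alpha=\frac{c_*\gamma}{wL}.$$
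Steps 1–3 use $3T+1$ queries in total, the loss never increases, and
$$\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla F_t(\phi_t)\|^2+\|g_{\star,t}\|^2\Big]\le\frac C{\gamma^2}\left(\sqrt{\frac{wL\Delta^3}{T}}+\frac{wL\Delta\|\phi_0\|^2}{T}\right).\tag{5}$$
Proof in Appendix C.3.

Thus the fine target becomes small together with the coarse gradient. Since (5) does not involve $d_c$, it can certify stationarity in fewer queries than one finite-difference gradient would cost.

**Theorem 3.4 (minibatches).** Let $\sigma>0$, $T\ge1$ and $K\ge1$. Choose
$$D=K\Delta,\quad \alpha=\min\Big\{\frac{c_*\gamma}{wL},\sqrt{\frac{\Delta}{wL\sigma^2T}}\Big\},\quad R=K\Big(\|\phi_0\|^2+\sqrt{\frac{\alpha\Delta T}{\gamma}}\Big),$$
and put $\delta_T^2=wL\Delta/T+\sigma\sqrt{wL\Delta/T}$. With probability at least $1-C/K$, every iterate has $h<K\Delta$ and
$$\frac1T\sum_{t<T}\Big[\|\nabla F_t(\phi_t)\|^2+\|g_{\star,t}\|^2\Big]\le\frac{CK^2}{\gamma^2}\big(\delta_T\Delta+\delta_T^2\|\phi_0\|^2\big).\tag{6}$$
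Proof in Appendix C.3.

**Optimality.** Fix the base. Call $\phi$ an *$(\epsilon,K)$-solution* if
$$\|\nabla F(\phi)\|\le\epsilon\qquad\text{and}\qquad F(\phi)\le F(\phi_0)+K\Delta.$$
A loss condition is necessary because $\phi=0$ is always stationary. Define
$$\delta^2=\frac{\epsilon^2}{\|\phi_0\|^2+\Delta^2/\epsilon^2},\qquad N=\frac{L\Delta}{\delta^2}\Big(1+\frac{\sigma^2}{\delta^2}\Big).$$

**Theorem 3.5 (query complexity).**

(a) Algorithm 1 finds a balanced $(\epsilon,K_0)$-solution with probability at least $2/3$ in $O(1+wN)$ queries. Here $K_0$ is universal, and $K_0=0$ for exact values.

(b) Fix any layer shapes, any positive ranks and any $K\ge0$. Let $\sigma=0$ or $\sigma^2\ge L\Delta$. Prescribe $\|\phi_0\|$ and suppose that
$$\|\phi_0\|^4\ge\frac{128(K+1)\Delta}{L},\qquad\delta^2\le cL\Delta,\qquad w\ge C\frac{L\Delta}{\delta^2}\log(2+N).$$
Every randomized algorithm that finds a balanced $(\epsilon,K)$-solution with probability at least $2/3$ on all such instances needs $\Omega(wN)$ queries. This holds even if it may query arbitrary full-space weights.

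(c) If also $\|\phi_0\|\ge\Delta/\epsilon$, then (b) holds for arbitrary outputs, with $w$ replaced throughout by $\max_j\min\{m_j,n_j\}$.

Proof in Appendix C.4.

In the regime of (b), the exact-value complexity is therefore
$$\Theta\Big(\frac{wL\Delta^3}{\epsilon^4}+\frac{wL\Delta\|\phi_0\|^2}{\epsilon^2}\Big).$$

## 4 Conclusions

Once the subscale is tracked, subgrid-corrected LoRA updates converge for every smooth loss that is bounded below. With filtered sampling, the dimension factor in their cost is the width of a single layer. In the regimes of Theorem 3.5, full-space probes cannot improve this worst-case cost. Appendix D lists the remaining limitations.

## A Related Work

**Zeroth-order fine-tuning.** The corrected direction is due to Ouyang et al. [1]. Under their hypotheses a constant step also gives the classical $O(d_c/T)$ rate of [3], up to smoothing error, but Proposition 3.1(a) applies to that bound too. Replacing dimension by a Hessian trace is an established idea [2, 8, 9], and our bound on $\operatorname{tr}(J^*J)$ is an instance of it. Those results do not apply directly to $F$. Its Hessian is unbounded in general, and for one layer its trace norm at the origin is $2r\|G\|_*$. AR1-ZO [10] samples rank-one components and assumes bounded adapters. The fixed-rank method of [11] controls the Riemannian gradient, with a bound that scales with the manifold dimension. Our use of symmetric differences with concentration follows Shamir [12], and the acceptance test is classical [13].

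**Low-rank adaptation.** Sun et al. [14] observed that factorization can destroy smoothness. Mu and Klabjan [15] analyzed step sizes that shrink with $\|\phi\|^2$, which we adopt. Wang, Liu and Lui [6] used the descent budget to control the growth of $\|\phi\|$, obtaining $O(\epsilon^{-4})$ exact gradients. They also obtained $O(\epsilon^{-8})$ stochastic gradients. These exponents are theirs. Our contribution concerns the dimension factor, the correction and the lower bounds.

**Variational multiscale theory.** Evolving the subscale in time is inspired by the dynamic subscales of Codina et al. [16].

**Lower bounds.** The hardness of unconstrained ZO optimization is due to Xia and Yuan [7]. We use it as a black box and supply the reduction to LoRA.

## B Structural Derivations and Proofs

### B.1 Proof of Proposition 3.1

(a) If $\nabla F$ is $L_c$-Lipschitz, then $\|\nabla F\|^2\le2L_c(F-\inf F)$ everywhere. Apply this at $(tB,A/t)$, where $F$ has the same value for all $t>0$:
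$$t^{-2}\|g_B\|^2+t^2\|g_A\|^2\le2L_c\big(F(B,A)-\inf F\big).$$
Letting $t\to0$ and $t\to\infty$ gives $g_B=0$ and $g_A=0$ at every point.

(b) Take one $2\times2$ layer with $B=e_1$ and $A=e_1^\top$. Let $S_B=1$, $S_A=I$ and $S_f=I-vv^\top$ with $v=(\frac12,\frac12)^\top$, which corresponds to $v_f=\sqrt{2\rho}\,v$. Put $G=e_2\,(\lambda,\ 4-\lambda)$ and $f(W')=\frac12\|W'-W+G\|^2$. Then $g_A=0$, $g_B=\lambda e_2$, $g_Q=e_2$ and $P_B=1$. Equation (1) gives $d=0$. ∎

### B.2 Proof of Lemma 3.2

The map $M$ is the sum of a block-diagonal contraction and the contraction $z\mapsto(-\lambda Z_Q,0,0)$. Hence $\|M\|_{\rm op}\le2$. Also $\|\nabla F\|\le\|g\|$, and (1) gives $\|g_\star\|^2\le2\|g\|^2$.

In tracked mode,
$$\langle g,Mg\rangle=\langle g_B,g_BP_B\rangle-\lambda\langle g_B,g_Q\rangle+\|g_Q\|^2+\langle g_A,g_AP_A\rangle.$$
Since $P_B\succeq\lambda I$ and $\lambda\le1$,
$$\lambda\langle g_B,g_Q\rangle\le\tfrac12\langle g_B,g_BP_B\rangle+\tfrac12\|g_Q\|^2.$$
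Thus $\langle g,Mg\rangle\ge\frac\kappa2\|g\|^2$.

In fixed-base mode, $\langle g,Mg\rangle=\langle\nabla F,d\rangle\ge\min\{\kappa,\kappa_\star\}\|\nabla F\|^2$. Equations (1) and (2) give $\|g_Q\|\le(1+M_\star)\|\nabla F\|$, which completes the proof. ∎

## C Theoretical Analysis

Section C.1 bounds the estimator, and Section C.2 derives a one-step inequality. Section C.3 proves the convergence theorems, and Section C.4 proves optimality.

### C.1 Bias and moments of the filtered estimator

In Sections C.1 and C.2 we condition on the history and assume $h(W)\le D$. By (H1), $\|\nabla f\|^2\le2Lh$ everywhere, so $\|G\|^2\le2LD$. We regard $z$ as a standard Gaussian on the range of $\Pi$ and use two standard facts.

**(G1)** If $p$ is a vector-valued polynomial of degree at most two, with Jacobian $p'$, then
$$(\mathbb E\|p\|^8)^{1/8}\le7(\mathbb E\|p\|^2)^{1/2},\qquad\mathbb E\|p'\|^2\le2\,\mathbb E\|p\|^2.$$
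The first inequality is hypercontractivity [17, Chapter 5] combined with Minkowski's inequality. The second follows from the Hermite expansion.

**(G2)** If $q$ is odd and locally Lipschitz, then $\mathbb Eq^2\le\mathbb E\|\nabla q\|^2$. This is the Gaussian Poincaré inequality [18, Chapter 3], extended by truncation and smoothing.

**Lemma C.1 (filter bounds).** We have $\|g-\Pi g\|^2\le6\beta^2$. If $y=(Y_B,Y_A,Y_Q)$ is either $z$ or $Mz$, then
$$\mathbb E\|Jy\|^2\le8w\Lambda,\qquad\mathbb E\|y\|^2\le\frac{8wL\Lambda^2}{D},\qquad\mathbb E\|Y_BY_A\|^2\le\frac{8w^2L\Lambda^2}{D}.$$

*Proof.* The discarded singular values of $A$, $B$ and $Q$ are below $\sqrt\mu$. Therefore $\|g-\Pi g\|^2\le3\mu\|G\|^2\le6\beta^2$.

Since $\|Q_j\|\le\|A_j\|$,
$$\operatorname{tr}(J^*J)=\sum_j\big(m_j\|A_j\|^2+n_j\|B_j\|^2+m_j\|Q_j\|^2\big)\le2w\Lambda.$$
The covariance of $y$ is at most $4I$, which gives the first moment bound.

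For $X\succeq0$ we have $\operatorname{rank}\pi(X)\le\operatorname{tr}(X)/\mu$, so $\operatorname{tr}\Pi\le2w\Lambda/\mu$. The second bound follows from $\mathbb E\|y\|^2\le4\operatorname{tr}\Pi$ and $1/\mu\le L\Lambda/D$.

Finally, $Y_A$ is independent of $Y_B$ and has covariance at most $I$. Hence $\mathbb E\|Y_BY_A\|^2\le w\,\mathbb E\|Y_B\|^2$, which gives the third bound. ∎

**Lemma C.2 (estimation error).** Put $\mathcal S=\|g\|^2+\beta^2+\sigma^2\Lambda$. For every vector-valued homogeneous polynomial $p$ of degree at most two,
$$\mathbb E\big[s^2\|p(z)\|^2\big]\le C\mathcal S\,\mathbb E\|p(z)\|^2.\tag{7}$$
Moreover, $\|\mathbb E[sz]-g\|\le C\beta$.

*Proof.* Write $s=\langle g,z\rangle+e+\nu$, where
$$\nu=\frac{\chi_\xi(W[\omega z])-\chi_\xi(W[-\omega z])}{2\omega}.$$

*Step 1. Bound the finite-difference error.* Expand $f$ at $W$ using (3). The two terms $\omega^2\langle G,Z_BZ_A\rangle$ cancel, and (H1) gives
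$$|e|\le\tfrac{L\omega}{2}\big(\|Jz\|^2+\omega^2\|Z_BZ_A\|^2\big).$$
By (G1), Lemma C.1 and (4), $(\mathbb Ee^4)^{1/4}\le CL\omega w\Lambda\le C\beta$. Cauchy–Schwarz and (G1) now prove (7) with $\langle g,z\rangle+e$ in place of $s$.

*Step 2. Bound the minibatch noise.* The derivative of $z\mapsto W[\pm\omega z]$ has operator norm at most $\omega(\sqrt{2\Lambda}+\omega\|z\|)$. Thus (H2) gives, for almost every $z$,
$$\mathbb E_\xi\|\nabla_z\nu\|^2\le\sigma^2\big(\sqrt{2\Lambda}+\omega\|z\|\big)^2.$$
Also $\omega^2\mathbb E\|z\|^2\le8\Lambda$ by Lemma C.1 and (4).

For fixed $\xi$, the function $\nu\|p\|$ is odd in $z$. Apply (G2), average over $\xi$, and use (G1):
$$\mathbb E\big[\nu^2\|p\|^2\big]\le C\sigma^2\Lambda\,\mathbb E\|p\|^2+2\,\mathbb E\big[\nu^2\|p'\|^2\big].$$
The last term vanishes in degree zero. Otherwise $p'$ is homogeneous of lower degree. Two induction steps and (G1) give $\mathbb E[\nu^2\|p\|^2]\le C\sigma^2\Lambda\,\mathbb E\|p\|^2$. This proves (7).

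*Step 3. Compute the mean.* Since $\mathbb E[\nu\mid z]=0$, we have $\mathbb E[sz]=\Pi g+\mathbb E[ez]$. For every unit vector $a$,
$$|\mathbb E[e\langle a,z\rangle]|\le(\mathbb Ee^2)^{1/2}\le C\beta.$$
Lemma C.1 bounds $\|\Pi g-g\|$ and finishes the proof. ∎

### C.2 One-step descent

The next lemma shows that the decrease in loss pays for the relative growth of the factors. Let $h_D=\min\{h,D\}$. A superscript $+$ denotes the state after the move by $-\eta sMz$, before any acceptance test.

**Lemma C.3 (descent with factor growth).** There is a universal $c_*>0$ such that $\alpha\le c_*\gamma/(wL)$ implies
$$\mathbb E\Big[h_D(W^+)+D\,\frac{\Lambda^+-\Lambda}{\Lambda}\Big]\le h(W)-\frac{\eta\gamma}2\|g\|^2+\frac{C\eta\beta^2}{\gamma}+C\alpha^2wL\sigma^2.\tag{8}$$
If $\sigma=0$, then (8) also holds with $|\Lambda^+-\Lambda|$ in place of $\Lambda^+-\Lambda$.

*Proof.* Put $y=Mz$ and $\mathcal E=\eta\beta(\|g\|+\beta)+\eta^2wL\Lambda\mathcal S$.

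*Step 1. Bound the loss.* By (3), $W^+=W-\eta sJy+\eta^2s^2Y_BY_A$. The function $h_D$ is $\sqrt{2LD}$-Lipschitz because $\|\nabla h\|^2\le2Lh$. Use this for the bilinear term, and then use $h_D\le h$ and (H1) for the linear term:
$$h_D(W^+)\le h(W)-\eta s\langle g,Mz\rangle+\tfrac L2\eta^2s^2\|Jy\|^2+\sqrt{2LD}\,\eta^2s^2\|Y_BY_A\|.$$
Lemmas 3.2, C.1 and C.2 give
$$\mathbb E[s\langle g,Mz\rangle]\ge\gamma\|g\|^2-C\beta\|g\|,\qquad \mathbb E\big[s^2\|Jy\|^2\big]\le Cw\Lambda\mathcal S,$$
$$\mathbb E\big[s^2\|Y_BY_A\|\big]\le\big(\mathbb Es^2\cdot\mathbb E[s^2\|Y_BY_A\|^2]\big)^{1/2}\le Cw\Lambda\mathcal S\sqrt{L/D}.$$
Therefore $\mathbb Eh_D(W^+)\le h(W)-\eta\gamma\|g\|^2+C\mathcal E$.

*Step 2. Bound the factor growth.* With $\tilde y=(Y_B,Y_A)$,
$$\Lambda^+-\Lambda=-2\eta s\langle\phi,\tilde y\rangle+\eta^2s^2\|\tilde y\|^2.$$
Lemma C.2 gives $|\mathbb E[s\langle\phi,\tilde y\rangle]|\le C\sqrt\Lambda(\|g\|+\beta)$. If $\sigma=0$, Cauchy–Schwarz gives the same bound for $\mathbb E|s\langle\phi,\tilde y\rangle|$, because $\mathbb E\langle\phi,\tilde y\rangle^2\le4\Lambda$.

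Lemmas C.1 and C.2 also give $\mathbb E[s^2\|\tilde y\|^2]\le CwL\Lambda^2\mathcal S/D$. Since $D/\sqrt\Lambda\le\beta$, the growth term in (8) has expectation at most $C\mathcal E$ in both versions.

*Step 3. Absorb the errors.* The left side of (8) is at most $h(W)-\eta\gamma\|g\|^2+C_0\mathcal E$ for a universal $C_0\ge1$. Since $\eta\Lambda=\alpha$,
$$\mathcal E=\eta\beta(\|g\|+\beta)+\eta\alpha wL(\|g\|^2+\beta^2)+\alpha^2wL\sigma^2.$$
Take $c_*=1/(4C_0)$. Then (8) follows from $C_0\beta\|g\|\le\frac\gamma4\|g\|^2+C_0^2\beta^2/\gamma$ and $\gamma\le1$. ∎

### C.3 Convergence

Write $h_t$ for the gap at step $t$ and $\mathbb E_t$ for expectation given the history. By Lemma 3.2, it suffices to bound the average of $\|g_t\|^2$.

**Proof of Theorem 3.3.**

*Step 1. Choose a potential.* The acceptance test ensures $h_t\le\Delta=D$. Hence Lemma C.3 applies at every step, and
$$h_{t+1}\le h_D(W^+)\le D,\qquad \Lambda_{t+1}\le\Lambda_t+|\Lambda^+-\Lambda_t|.$$
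For $U_t=\Lambda_th_t$, these give $U_{t+1}\le\Lambda_th_D(W^+)+D|\Lambda^+-\Lambda_t|$. Multiplying the second version of (8) by $\Lambda_t$ yields
$$\mathbb E_tU_{t+1}\le U_t-\frac{\alpha\gamma}2\|g_t\|^2+\frac{C\alpha\Delta^2}{\gamma R}.$$

*Step 2. Telescope.* We have $U_T\ge0$ and $U_0\le(R+\|\phi_0\|^2)\Delta$. Therefore
$$\frac1T\sum_{t<T}\mathbb E\|g_t\|^2\le\frac C{\gamma^2}\Big(\frac{wL\Delta(R+\|\phi_0\|^2)}{T}+\frac{\Delta^2}R\Big).$$
Substituting $R=\sqrt{\Delta T/(wL)}$ proves (5). ∎

**Proof of Theorem 3.4.**

*Step 1. Choose a potential and stop.* Define
$$V_t=\min\{h_t,D\}+D\log(\Lambda_t/R)\ge0.$$
Then $V_0\le\Delta+D\|\phi_0\|^2/R\le2\Delta$. Let $T_*$ be the first $t\le T$ with $V_t\ge D$, or $T$ if there is none. For $t<T_*$ we have $h_t<D$ and $R\le\Lambda_t<3R$.

The optional move cannot increase $V$. The inequality $\log x\le x-1$ and (8) therefore give, on $\{t<T_*\}$,
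$$\mathbb E_tV_{t+1}\le V_t-\frac{\alpha\gamma}{6R}\|g_t\|^2+\frac{C\alpha D^2}{\gamma R^2}+C\alpha^2wL\sigma^2.$$
The choices of $R$ and $\alpha$ make each of the last two terms at most $C\Delta/T$.

*Step 2. Telescope and apply Markov's inequality.* Summing gives
$$\mathbb E\Big[V_{T_*}+\frac{\alpha\gamma}{6R}\sum_{t<T_*}\|g_t\|^2\Big]\le C\Delta.$$
With probability at least $1-C/K$, the bracket is less than $D$. On this event $T_*=T$, every $h_t$ is less than $D$, and
$$\frac1T\sum_{t<T}\|g_t\|^2\le\frac{6RD}{\alpha\gamma T}=6K^2\Big(\frac{\|\phi_0\|^2}{\gamma}\cdot\frac{\Delta}{\alpha T}+\frac{\Delta}{\gamma^{3/2}}\sqrt{\frac{\Delta}{\alpha T}}\Big).$$
Finally, $\Delta/(\alpha T)\le C\delta_T^2/\gamma$, which proves (6). ∎

### C.4 Query complexity

We use the following result.

**Theorem C.4 (Xia and Yuan [7, Theorems 2.1 and 2.3]).** Consider $H$-smooth functions $\varphi$ on $\mathbb R^k$ with $\varphi(0)-\inf\varphi\le\Delta'$. Put $b=\min\{H\Delta',L_0^2\}$ and let $\zeta^2\le cb$. Suppose a randomized algorithm returns $x$ with $\|\nabla\varphi(x)\|\le\zeta$, with probability at least $2/3$ on every instance.

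(i) Let the instances be $L_0$-Lipschitz, with exact values. If $k\ge C(b/\zeta^2)\log(2+b/\zeta^2)$, the algorithm needs $\Omega(kb/\zeta^2)$ queries.

(ii) Let the instances be finite averages of functions $\varphi_\xi$ whose squared Lipschitz constants average at most $L_0^2$. A query evaluates any one $\varphi_\xi$ at any point. If $k\ge C(b/\zeta^2)\log(2+bL_0^2/\zeta^4)$, the algorithm needs $\Omega(kbL_0^2/\zeta^4)$ queries.

**Proof of Theorem 3.5(a).** Use tracked mode with all $S_x=I$, so the base is fixed and $\gamma=1/2$. Rebalance initially and after every step, and return a uniformly random iterate.

The right sides of (5) and (6) are constant multiples of $\delta_T\Delta+\delta_T^2\|\phi_0\|^2$. By definition, $\delta\Delta\le\epsilon^2$ and $\delta^2\|\phi_0\|^2\le\epsilon^2$. Taking $T=\lceil CwN\rceil$ makes $\delta_T/\delta$ smaller than any desired universal constant.

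For exact values, Markov's inequality gives the claim. For $\sigma>0$, first choose $K=K_0$ so that Theorem 3.4 fails with probability at most $1/6$. Then apply Markov's inequality to the random index. ∎

**Proof of Theorem 3.5(b).** We use a layer of width $w$ and let $f$ ignore all other layers. After transposing if necessary, this layer has $w$ rows. Take its base to be zero and write $X=BA$. Set
$$u_0=\tfrac12\|\phi_0\|^2,\qquad u_1=\Big(\frac{\Delta}{24\epsilon}\Big)^2.$$
Initialize the top-left entries of its two factors to $\sqrt{u_0}$, and all other entries to zero. By hypothesis, $u_0^2\ge32(K+1)\Delta/L$.

*Step 1. Build a slope that forces large factors.* Define $\psi$ by $\psi(u_0)=0$ and
$$\psi'(u)=-\tfrac L2(u_0-u)_+-\theta(u),\qquad\theta(u)=6\epsilon\Big(\max\{u,u_0/2\}^{-1/2}-(4u_1)^{-1/2}\Big)_+.$$
If $\theta$ is not identically zero, then $u_0/2<4u_1$, so $\epsilon<\Delta/(12\sqrt{u_0/2})$. Its Lipschitz constant is then at most $3\epsilon(u_0/2)^{-3/2}\le\Delta/u_0^2\le L/2$. Hence $\psi$ is $L$-smooth.

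Integration gives
$$\inf\psi\ge-12\epsilon\sqrt{u_1}=-\frac\Delta2,\qquad \psi(u)\ge\frac{Lu_0^2}{16}\ge2(K+1)\Delta\quad\text{for }u\le\frac{u_0}2.\tag{9}$$
The definition of $\theta$ also gives
$$|\psi'(u)|\ge3\epsilon/\sqrt u\qquad\text{for }u_0/2\le u\le u_1.\tag{10}$$

*Step 2. Embed the hard function.* Let $\varphi$ be an instance of Theorem C.4 with $k=w-1$, $H=L/2$ and $\Delta'=\Delta/2$. Take $L_0^2=L\Delta$ for exact values and $L_0^2=\sigma^2/8$ otherwise. In both cases $L\Delta/8\le b\le L\Delta/4$.

Write the first column of $X$ as $(u,x)$ with $u\in\mathbb R$, and let $X'$ contain the other columns. Define
$$f(X)=\psi(u)+\varphi(x)+\tfrac L2\|X'\|^2.$$
Define $\ell$ by replacing $\varphi$ with $\varphi_\xi$. Then (H1) holds. So does (H2), because the squared Lipschitz constants of $\varphi_\xi-\varphi$ average at most $4L_0^2$. Any full-space query costs one query to the hard instance.

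For an $(\epsilon,K)$-solution, the loss condition bounds both $\psi(u)$ and $\frac L2\|X'\|^2$ by $(K+1)\Delta$. By (9),
$$u>u_0/2,\qquad\|X'\|\le u_0/4<u/2.\tag{11}$$

*Step 3. Use balance.* Split $A=(a,A')$ after its first column. Put $P=A'A'^\top$ and $\Gamma=B^\top B$. Balance means $\Gamma=aa^\top+P$. With $q=(\psi'(u),\nabla\varphi(x))$,
$$\nabla_BF=qa^\top+LBP,\qquad\nabla_{A'}F=L\Gamma A'.$$
Moreover,
$$\|\Gamma A'\|^2-\|BP\|^2=\operatorname{tr}\big(\Gamma(\Gamma-P)P\big)=\|a\|^2a^\top Pa+\|Pa\|^2\ge0.$$
Hence $\|q\|\|a\|\le\|\nabla_BF\|+\|\nabla_AF\|\le\sqrt2\,\epsilon$.

Next, $\|P\|^2\le\operatorname{tr}(\Gamma P)=\|X'\|^2$, and
$$u^2\le\|Ba\|^2=\|a\|^4+a^\top Pa\le(\|a\|^2+\|P\|)^2.$$
By (11), $\|a\|^2\ge u/2$. Therefore $\|q\|\le2\epsilon/\sqrt u$.

*Step 4. Extract a stationary point.* The last bound and (10) force $u>u_1$. Together with (11),
$$u>\max\{u_0/2,u_1\}\ge\frac{\|\phi_0\|^2+\Delta^2/\epsilon^2}{580}.$$
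Thus $\|\nabla\varphi(x)\|\le2\epsilon/\sqrt u\le49\delta$. Theorem C.4 with $\zeta=49\delta$ gives $\Omega(wL\Delta/\delta^2)$ exact queries and $\Omega(wL\Delta\sigma^2/\delta^4)$ minibatch queries. Both are $\Omega(wN)$, since $\sigma^2\ge L\Delta\ge\delta^2$ in the second case. ∎

**Proof of Theorem 3.5(c).** Use a layer that maximizes $\min\{m_j,n_j\}$, and call this maximum $k+1$. Let $u=X_{11}$. Let $x,y\in\mathbb R^k$ be the next $k$ entries of the first column and first row. Keep the initialization and parameters above, and set
$$f(X)=\psi(u)+\varphi(x+y).$$
The map $(x,y)\mapsto x+y$ has norm $\sqrt2$, so (H1) and (H2) still hold. The loss condition again gives $u>u_0/2$.

Let $p=\nabla\varphi(x+y)$. For any factorization, $g_Bg_A=GX^\top G$. The submatrix of $GX^\top G$ on rows and columns $2,\dots,k+1$ is $u\,pp^\top$. Therefore
$$u\|p\|^2\le\|g_B\|\|g_A\|\le\epsilon^2/2.$$
Since $\|\phi_0\|\ge\Delta/\epsilon$, this gives $\|p\|^2\le2\epsilon^2/\|\phi_0\|^2\le4\delta^2$. Theorem C.4 applies as before. ∎

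## D Limitations and Future Work

**Scope of the algorithm.** Algorithm 1 keeps ENGINE's corrected direction in conditional mean, up to the $O(\beta)$ bias of Lemma C.2 and before the acceptance test. It changes the sampling and step size, and its parameters require bounds on $L$, $\Delta$, $\sigma$ and $\gamma$. In tracked mode, stationarity refers to the current base. We do not analyze the scalar surrogate or momentum implemented in [1], and we report no experiments.

**Initialization and stationarity measure.** If every initial factor column has a fixed size, then $\|\phi_0\|^2$ grows with rank and depth. This affects only the $1/T$ term of (5). As in [1, 6, 15], a small factor gradient does not imply a small full-space gradient.

**Remaining regimes.** The lower bounds inherit the wide-layer and noise regimes of [7]. They do not cover unbalanced outputs when $\|\phi_0\|<\Delta/\epsilon$. We also leave open whether the $\epsilon^{-6}$ rate of [6] under mean-square smoothness can be attained with dimension factor $w$.
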